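# The Worst-Case Expansion Paradox in a Cournot Electricity Market with Fuel Network and Fully Rational Generators

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adding fuel or transmission capacity can lower total welfare in an oligopolistic electricity market. We determine the worst-case order of this paradox when Cournot generators fully anticipate congestion. Each generator operates at one node of a lossless DC grid with symmetric line limits. Every node has a linear demand function with no sign restriction, and an expansion raises capacities without changing reactances. Let $1/\kappa$ be the smallest share of the system's demand response located at a generating node, so that $\kappa=n$ for $n$ identical loads. We prove that an expansion divides welfare by at most $60\kappa^{2/3}$, whichever pure or mixed equilibria are played before and after it. The exponent is exact: on a grid with one loop, enlarging one fuel route or one line can divide the welfare of the unique pure equilibrium by a constant multiple of $\kappa^{2/3}$. On radial grids the exact order is $\kappa^{1/2}$, and for pure equilibria the worst factor is $\sqrt{\kappa/2}$ up to an additive constant. The two-thirds law cannot be deduced from an efficiency bound, because the price of anarchy has order $\kappa$.

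**Index Terms**—Braess paradox, capacity expansion, Cournot competition, equilibrium problem with equilibrium constraints, price of anarchy.

## I. INTRODUCTION

The value of a new pipeline or a stronger transmission line depends on how generators respond to it. Under perfect competition, extra capacity cannot reduce total welfare. Under oligopoly it can, even if the capacity is free. A planner who relies on an equilibrium model therefore needs to know how large the loss can be and which features of the network allow it.

Ryan, Downward, Philpott and Zakeri [1] raised this issue in a model that couples a fuel network to a Cournot electricity market. They compared two assumptions. A boundedly rational generator, as in Yao, Adler and Oren [2], treats nodal price differences as fixed. A fully rational generator foresees the entire response of the independent system operator (ISO). Their examples show losses of a few percent at most, sometimes under one assumption and not the other, and they called for an explanation. Harmful line expansions also appear in Sauma and Oren [3]. Lin and Bitar [4] characterize them in a two-node supply function model with simultaneous moves.

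Full rationality is the difficult case. When the ISO and the generators move simultaneously, equilibria can often be found by maximizing a concave potential [5]. When the generators lead, their profits need not be concave, and pure equilibria may be absent or numerous [6]–[9]. Johari and Tsitsiklis [10] proved that Cournot equilibria in a single market with linear demand attain two thirds of the optimal welfare. Xu, Cai, Bose and Wierman [11] obtained constant efficiency bounds for anticipating generators in certain networked settings. We know of no earlier bound on the expansion paradox for fully rational generators on a general grid.

The goal of this paper is to find the worst-case order of that paradox. In traffic networks with affine delays, the worst Braess paradox is as large as the price of anarchy [12]. Here the two differ. Equilibrium welfare can be smaller than the optimum by a factor of order $\kappa$, but the largest factor that an expansion can remove has order $\kappa^{2/3}$. The reason is that a line which stops a generator from expanding in the new market would have rewarded it for withholding in the old one, unless the line is large relative to the generator. Our proof therefore uses global deviations from both equilibria.

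Section II states the model. Section III gives the bounds for general grids, and Section IV treats radial grids. Section V shows that all the exponents are attained. In the main example, the bounded rationality model predicts a gain from an expansion that destroys almost all welfare in pure equilibrium under full rationality. Section VI concludes, and the proofs are in the appendices.

## II. MODEL AND NOTATION

We use the fully rational model of [1], with the data in Table I. Several generators may share a node. Our $b_j$ is the negative of the slope used in [1], and we assume $0<b_j<\infty$ at every node. The grid is connected. All capacities are nonnegative and finite, except that $Z_g$ may be infinite.

**TABLE I. MODEL PARAMETERS**

| Parameter | Description |
|---|---|
| $a_j,\ b_j$ | Inverse demand $p_j=a_j-b_jq_j$ at electricity node $j$ |
| $D,\ K$ | Power transfer distribution factors and line capacities |
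| $V_i$ | Capacity of generator $i$ |
| $Z_g$ | Supply at fuel node $g$ |
| $c_{gi},\ U_{gi}$ | Unit cost and capacity of the fuel route from $g$ to $i$ |

For generator outputs $y$, let $\hat y_j$ be the total output at node $j$ and let $Y=\sum_i y_i$. For a nodal vector $u$, let $u_i$ denote its entry at the node of generator $i$, and write $u\cdot y=\sum_i u_iy_i$. The feasible net imports form the compact set

$$R=\Big\{r:\ \sum_j r_j=0,\ -K\le Dr\le K\Big\}.$$

Given $y$, the ISO solves

$$B(y)=\max\Big\{\sum_j\big(a_jq_j-\tfrac12b_jq_j^2\big):\ q=\hat y+r,\ r\in R\Big\}\tag{1}$$

and sets the prices $p_j(y)=a_j-b_jq_j$. As in [1], $q_j$ has no sign restriction. It can be read as demand net of price-taking local supply. Define

$$\|u\|^2=\sum_j\frac{u_j^2}{b_j},\qquad h(u)=\max_{r\in R}u\cdot r,\qquad G(u)=\tfrac12\|a-u\|^2+h(u).$$

Since $R=-R$, the function $h$ is a seminorm. The optimality condition for (1) is $p\cdot r=h(p)$, so

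$$B(y)=p\cdot y+G(p),\qquad p=p(y).\tag{2}$$

Generators take the scarcity rents $\omega_g\ge0$ at the fuel nodes as given. For $0\le t\le V_i$, the cost of generator $i$ is

$$C_i(t)=\min\Big\{\sum_g(c_{gi}+\omega_g)x_{gi}:\ \sum_gx_{gi}=t,\ 0\le x_{gi}\le U_{gi}\Big\},\tag{3}$$

and $C_i(t)=\infty$ for infeasible $t$. This function is convex and $C_i(0)=0$. We write $C(y)=\sum_iC_i(y_i)$.

An *equilibrium* consists of rents $\omega$ and independent random outputs $y_i$, with fuel purchases attaining (3), such that:

1. almost surely, $y_i$ maximizes $t\,\mathbb E\,p_i(t,y_{-i})-C_i(t)$ over $t$;
2. $\mathbb E\sum_ix_{gi}\le Z_g$ for each $g$, with equality if $\omega_g>0$.

The equilibrium is *pure* if the outputs are deterministic. With unlimited fuel supplies this is the game FGiP of [1], and a mixed equilibrium exists because payoffs are continuous on compact intervals [13]. The definition also includes the pure equilibria of the game GiP-F of [1] with its fuel dispatcher. Indeed, the dispatcher's price is a subgradient of the fuel cost at $y_i$, so a deviation that is unprofitable at that price is also unprofitable under (3).

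Let $\Pi_i\ge0$ be the equilibrium profit of generator $i$. Producer surplus, consumer surplus, transmission rent and fuel rent are

$$PS=\sum_i\Pi_i,\quad CS=\tfrac12\mathbb E\|a-p\|^2,\quad TR=\mathbb E\,h(p),\quad FR=\sum_{g:\,\omega_g>0}\omega_gZ_g.$$

All four are nonnegative. By (2), total welfare is

$$TW=\mathbb E[B(y)-c\cdot x]=PS+CS+TR+FR.\tag{4}$$

Let $TW^*$ be the maximum of $B(y)-c\cdot x$ over feasible fuel flows and their outputs.

An *expansion* raises any entries of $K,U,V,Z$ and leaves the other data unchanged. A superscript $0$ marks quantities before the expansion, and unmarked quantities refer to the expanded market. Investment costs are not counted. Our bounds are stated in terms of

$$\beta=\Big(\sum_j\frac1{b_j}\Big)^{-1},\qquad \sigma=\max_{\text{generators }i}b_i,\qquad \kappa=\frac\sigma\beta\ge1.\tag{5}$$

A boundedly rational generator believes that its price falls with slope $\beta$. A generator confined to its own node can face slope $\sigma$. Thus $\kappa$ bounds the factor by which the bounded rationality model understates a generator's price impact. It is unchanged by expansions.

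## III. WELFARE BOUNDS ON GENERAL GRIDS

The main result does not depend on the topology, the costs, the capacities or the number of generators.

**Theorem 1:** For any expansion, any equilibrium before it and any equilibrium after it,

$$TW^0\le 60\,\kappa^{2/3}\,TW.$$

More precisely, for every integer $k\ge1$,

$$TW^0\le\Big(2+32k+24\sqrt{k\kappa}+\frac{\kappa}{2k}\Big)TW.\tag{6}$$

If there are at most $k$ generators, the last term in the parentheses can be omitted.

*Proof:* See Appendix A.

The two main terms in (6) correspond to two groups of generators. The $k$ largest producers in the old market chose not to withhold half of their output. This limits how far congestion can hold them back in the new market, and gives the term $\sqrt{k\kappa}$. The remaining producers each had a small market share. Holding back many of them requires many markups, and the resulting profits count toward welfare. This gives the term $\kappa/k$. The terms balance when $k$ has order $\kappa^{1/3}$.

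For comparison, we also bound the distance from the optimum.

**Theorem 2:** Every equilibrium satisfies $TW^*\le(1+\kappa/2)\,TW$.

*Proof:* See Appendix A.

At $\kappa=1$ this gives the two-thirds guarantee of [10]. Since $TW^0\le TW^*$, Theorem 2 also bounds the paradox, and it is numerically better than Theorem 1 for moderate $\kappa$. However, Example 3 shows that its linear growth is unavoidable. Hence no comparison with the optimum can yield Theorem 1.

## IV. RADIAL GRIDS

A grid is *radial* if its lines form a tree. The fuel network remains arbitrary. On a radial grid, extra output at one node cannot raise the price at another, which leads to a stronger guarantee.

**Theorem 3:** On a radial grid, every equilibrium satisfies

$$TW^*\le\big(3+\sqrt{2\kappa}\big)\,TW,$$

and every pure equilibrium satisfies

$$TW^*\le\big(3+\sqrt{\kappa/2}\big)\,TW.$$

The same bounds hold with $TW^0$ in place of $TW^*$.

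*Proof:* See Appendix B.

## V. PARADOXICAL EXAMPLES

Each example has $n$ nodes with $b_j=1$ and a common intercept, so $\kappa=n$. Fuel supplies $Z$ are unlimited. A capacity is *ample* if it is large enough never to affect the analysis, and all capacities not specified are ample.

### A. Expansion on a Radial Grid

**Example 1.** Let $n\ge3$, $Q=\sqrt{2n}$, $\zeta=Q/n$ and $a_j=1+\zeta$. A line of capacity $K=Q-\zeta$ joins node 1 to a tree on the other nodes. An incumbent at node 1 has free fuel. Fix $0<\epsilon<1$. Several small generators at node 1 have fuel routes with unit cost $1-\epsilon$. The expansion raises the capacities of these routes from zero to values that are each less than $\epsilon$ and sum to $Q-1$.

**Theorem 4:** Example 1 has exactly one equilibrium before the expansion and exactly one after it, even when mixed strategies are allowed. They satisfy $TW^0=Q+1$ and $TW=2+\epsilon(Q-1)$. Hence $TW^0/TW\to\sqrt{\kappa/2}+\frac12$ as $\epsilon\to0$.

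*Proof:* See Appendix C, which also gives a version with a line expansion.

Prices do not change in this example. Expensive output simply replaces cheap output, an effect identified by Lahiri and Ono [14]. A barely congested line, of the kind studied by Oren [6], magnifies the effect: the incumbent cannot win back its sales without collapsing its own price.

### B. Expansion on a Grid with One Loop

**Example 2.** Let $M\ge500$ be an integer, and set $n=8M^3$, $\Lambda=M^2+1$ and $a_j=11$. Nodes 1, 2, 3 and 4 form a ring, in that order, with equal reactances. Lines 2–1 and 2–3 each have capacity $\Lambda/4$. Node 5 is a leaf attached to node 2, and the remaining nodes form a tree attached to node 4.

There are $M$ incumbents at node 1 and $M$ at node 3. Each has generation capacity $M^2$, a free fuel route of capacity 10, and an ample route with unit cost 10. One entrant is located at node 5. It has a route with unit cost $11-1/M$ and capacity $\Lambda/2$, and a free route of capacity $T$.

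After the expansion, $T=4M$ and line 2–5 is ample. We consider two starting points:

- *Fuel expansion:* initially $T=0$, and line 2–5 is ample.
- *Transmission expansion:* initially $T=4M$, and line 2–5 has capacity zero.

**Theorem 5:** For either expansion in Example 2, there is exactly one pure equilibrium before it and exactly one after it. They satisfy $TW^0\ge1.7M^3$ and $TW\le265M$, so

$$TW^0\ge\frac{\kappa^{2/3}}{625}\,TW.$$

Under bounded rationality, the fuel expansion strictly increases welfare.

*Proof:* See Appendix C.

Cardell, Hitt and Hogan [15] observed that output at one point of a loop can block a larger amount of output elsewhere. Here the entrant fills both lines leaving node 2. Any imbalance between nodes 1 and 3 then causes congestion. The incumbents could raise their outputs together, but none can profitably do so alone, and each falls from output $M^2$ to output 10.

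**Example 3.** This example concerns Theorem 2. Nodes 1, 2 and 3 form a triangle with equal reactances, line 1–2 has capacity zero, and the other nodes form a tree attached to node 3. Let $a_j=1$, and place one generator with free fuel at each of nodes 1 and 2. The grid forces $r_1=r_2$, so

$$p_1=1-\frac Yn-\frac{y_1-y_2}2,\qquad p_2=1-\frac Yn+\frac{y_1-y_2}2.$$

Profits are strictly concave in own output and the best responses are contractions. The unique equilibrium is $y_1=y_2=2n/(n+6)$, so $TW\le Y<4$. The outputs $y_1=y_2=n/2$ give welfare $n/2$. Thus $TW^*>(\kappa/8)\,TW$.

Table II collects the results. Each entry is a supremum over markets whose ratio (5) is at most $\kappa$.

**TABLE II. WORST-CASE WELFARE RATIOS UNDER FULL RATIONALITY**

| Grid and equilibria | Paradox, $TW^0/TW$ | Price of anarchy, $TW^*/TW$ |
|---|---|---|
| Radial, pure | $\sqrt{\kappa/2}+O(1)$ | $\sqrt{\kappa/2}+O(1)$ |
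| Radial, pure or mixed | $\Theta(\kappa^{1/2})$ | $\Theta(\kappa^{1/2})$ |
| One loop or general, pure or mixed | $\Theta(\kappa^{2/3})$ | $\Theta(\kappa)$ |

## VI. CONCLUSION

Under full rationality, the small losses found in [1] are instances of an effect that can remove almost all welfare. Its worst-case order is $\kappa^{1/2}$ on radial grids and $\kappa^{2/3}$ once a loop is allowed. The larger order also requires many generators, since (6) gives order $\kappa^{1/2}$ for any fixed number of them. The bounds can be evaluated from demand slopes alone, without computing or selecting an equilibrium.

Three limitations remain. The constants for looped grids are not optimized, so the two-thirds law describes a growth rate and not the losses to be expected in practice. Uniqueness in Example 2 is proved among pure equilibria only. Finally, the proofs use linear demands without sign restrictions and symmetric line limits, as in [1], and the exponents may change without these assumptions.

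## APPENDIX A
## GENERAL GRIDS

We begin with two properties of the ISO problem.

**Lemma 6:** Let $(q,r,p)$ be the ISO solution at $y$, and define $L_y(u)=u\cdot y+G(u)-B(y)$. Then

$$L_y(u)=\tfrac12\|u-p\|^2+[h(u)-u\cdot r],\tag{7}$$

and the bracket is nonnegative. If $p'=p(y')$, then

$$(p-p')\cdot(y'-y)\ge\|p-p'\|^2+[h(p')-p'\cdot r].\tag{8}$$

*Proof:* We have $\frac12\|a-u\|^2-\frac12\|a-p\|^2=\frac12\|u-p\|^2-(u-p)\cdot q$. Combining this with (2), $q=\hat y+r$ and $p\cdot r=h(p)$ gives (7). By (2), the left side of (8) equals $L_y(p')+L_{y'}(p)$. Now apply (7) to both terms. ∎

By (8), $p(\cdot)$ is Lipschitz continuous. Moreover, $p_i$ is nonincreasing in $y_i$, with slope at most $\sigma$ in absolute value. By (7), $B(y)=\min_u[u\cdot y+G(u)]$, so $B$ is concave with gradient $p$.

For every $u$ we have $|u_i|\le\sqrt\sigma\|u\|$ and $|u\cdot q|\le\|u\|\,\|a-p\|$. Since $Y=\sum_jq_j$, the Cauchy–Schwarz inequality gives, for $y\ge0$,

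$$\beta Y^2\le\|a-p\|^2,\qquad |u\cdot y|\le\sqrt\kappa\,\|u\|\,\|a-p\|,\qquad |u\cdot r|\le2\sqrt\kappa\,\|u\|\,\|a-p\|.\tag{9}$$

Now fix an equilibrium $y$, with random prices $p$ and imports $r$, and let $\bar p=\mathbb E\,p$. Let $x'$ be any feasible fuel flow, with outputs $t$. Then $C(t)\le c\cdot x'+FR$. Together with (7), this gives, for every bounded random vector $u$,

$$B(t)-c\cdot x'\le FR+\mathbb E\,G(u)+\sum_i\big[t_i\,\mathbb E\,u_i-C_i(t_i)\big].\tag{10}$$

The mean fuel flow of an equilibrium before the expansion is feasible after it. Since $B^0\le B$ and $B$ is concave, that flow makes the left side of (10) at least $TW^0$. In particular, $TW^0\le TW^*$.

The next lemma uses small deviations.

**Lemma 7:** For each generator there is a number $m_i\ge0$ such that

$$(\bar p_i-m_i)t-C_i(t)\le\Pi_i-m_i^2/\sigma\quad\text{for all }t.$$

In particular, $m_i^2\le\sigma\Pi_i$. In a pure equilibrium one may take $m_i=\max\{0,\ p_i-C_i'(y_i+)\}$.

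*Proof:* Let $P(t)=\mathbb E\,p_i(t,y_{-i})$ and let $s$ be a best response. Since $P$ is nonincreasing and $\sigma$-Lipschitz, small deviations give

$$C_i'(s-)\le P(s)\le C_i'(s+)+\sigma s,$$

where the outward derivatives at the ends of the domain are infinite. Put $m(s)=\max\{0,P(s)-C_i'(s+)\}$. Then $m(s)\le\sigma s$, and $P(s)-m(s)$ is a subgradient of $C_i$ at $s$. Hence

$$(P(s)-m(s))t-C_i(t)\le\Pi_i-m(s)s\le\Pi_i-m(s)^2/\sigma.$$

Average over $s=y_i$, set $m_i=\mathbb E\,m(y_i)$ and use Jensen's inequality. Taking $t=0$ gives $m_i^2\le\sigma\Pi_i$. ∎

The next two lemmas use large deviations, first upward and then downward.

**Lemma 8:** Let $d\ge0$ be deterministic with $C(d)<\infty$, and define

$$\varphi(\tau)=d\cdot\mathbb E\,p(y+\tau d)-C(d).$$

Suppose that $\tau\varphi(\tau)\le\Gamma$ on $[0,1]$ and that $\varphi(0)>2\Gamma$. Then for some $\tau\in(0,1)$ the prices $p'=p(y+\tau d)$ satisfy

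$$d\cdot\mathbb E(p-p')=\tfrac12\varphi(0),\qquad \mathbb E\|p-p'\|^2+\mathbb E[h(p')-p'\cdot r]\le\Gamma.$$

*Proof:* We have $\Gamma\ge0$ and $\varphi(1)\le\Gamma<\varphi(0)/2$. By continuity, $\varphi(\tau)=\varphi(0)/2$ for some $\tau\in(0,1)$, which is the first claim. It follows that $\tau d\cdot\mathbb E(p-p')=\tau\varphi(\tau)\le\Gamma$, and (8) gives the second claim. ∎

**Lemma 9:** For each generator $i$ and each deterministic nodal vector $u$ with $u_i\ge0$,

$$u_i\,\mathbb E\,y_i\le\sqrt{2\Pi_i}\,\|u\|+4h(u).$$

*Proof:* Choose a best response $s\ge\mathbb E\,y_i$. In this proof, let $(q,r,p)$ and $(q',r',p')$ be the ISO solutions at $(s,y_{-i})$ and $(s/2,y_{-i})$. Since $C_i(s/2)\le C_i(s)/2$, the output $s/2$ earns at least

$$\tfrac12\Pi_i+\tfrac s2\,\mathbb E(p_i'-p_i).$$

This cannot exceed $\Pi_i$, so (8) gives $\mathbb E\|p-p'\|^2\le\Pi_i/2$. Energy balance gives

$$\tfrac s2u_i=u\cdot(q-q')+u\cdot(r'-r)\le\|u\|\,\|p-p'\|+2h(u).$$

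Take expectations and multiply by two. ∎

*Proof of Theorem 1:* Let $t_i=\mathbb E\,y_i^0$ and $S_i=\bar p_it_i-C_i(t_i)$. Applying (10) to the old mean fuel flow, with $u=p$, gives

$$TW^0\le TW-PS+\sum_iS_i.\tag{11}$$

We bound $S_i$ in two ways. First, Lemma 7 gives

$$S_i\le\Pi_i+t_i\sqrt{\sigma\Pi_i}.\tag{12}$$

Second, we claim that

$$S_i\le\sqrt{8\,\Pi_i\Pi_i^0}+8\Pi_i+16\,TR+16\sqrt{2\kappa\,\Pi_i\,CS}.\tag{13}$$

To prove (13), we may assume $S_i>2\Pi_i$. Let $d$ have entry $t_i$ for generator $i$ and zero for the others. In the expanded market, a deviation to $\tau t_i$ receives a price of at least $p_i(y+\tau d)$ and costs at most $\tau C_i(t_i)$. Thus $\tau\varphi(\tau)\le\Pi_i$, while $\varphi(0)=S_i$.

Take $p'$ from Lemma 8 with $\Gamma=\Pi_i$, and put $w=p-p'$ and $u=\mathbb E\,w$. Then

$$t_iu_i=S_i/2>0,\qquad \|u\|^2\le\mathbb E\|w\|^2\le\Pi_i.$$

Because $h$ is a seminorm and $p\cdot r=h(p)$,

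$$h(w)\le h(p)+h(p')=2h(p)+[h(p')-p'\cdot r]-w\cdot r.$$

Taking expectations and using Lemma 8 and (9), we obtain

$$h(u)\le2\,TR+\Pi_i+2\sqrt{2\kappa\,\Pi_i\,CS}.$$

Now apply Lemma 9 to the equilibrium *before* the expansion, with this same vector $u$. Since $h^0\le h$,

$$S_i=2t_iu_i\le2\sqrt{2\Pi_i^0}\,\|u\|+8h(u).$$

This proves (13).

Order the generators so that $t_1\ge t_2\ge\cdots$. By (9),

$$\sum_{i>k}t_i^2\le\frac1k\Big(\sum_{i\le k}t_i\Big)\Big(\sum_{i>k}t_i\Big)\le\frac{(\mathbb E\,Y^0)^2}{4k}\le\frac{CS^0}{2k\beta}.$$

In (11), use (13) for $i\le k$ and (12) for $i>k$. The Cauchy–Schwarz inequality yields

$$\begin{aligned}TW^0\le{}&TW+7PS+16k\,TR+16\sqrt{2k\kappa\,PS\cdot CS}\\&+\sqrt{8\,PS\cdot PS^0}+\sqrt{\frac\kappa{2k}\,PS\cdot CS^0}.\end{aligned}$$

The first square root term is at most $12\sqrt{k\kappa}\,TW$. The last two terms sum to at most

$$\sqrt{\Big(8+\frac\kappa{2k}\Big)PS\cdot TW^0}\ \le\ \tfrac12TW^0+\Big(4+\frac\kappa{4k}\Big)PS.$$

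Since $11PS+16k\,TR\le16k\,TW$, rearranging gives (6). If there are at most $k$ generators, the terms arising from $i>k$ are absent.

Finally, take $k=\lceil\kappa^{1/3}/2\rceil$, so that $\kappa^{1/3}/2\le k\le\kappa^{1/3}$. The coefficient in (6) is then at most $(2+32+24+1)\kappa^{2/3}<60\kappa^{2/3}$. ∎

*Proof of Theorem 2:* Let $m=\max_im_i$ and $\bar Y=\mathbb E\,Y$. Apply (10) to an optimal flow, with $u_j=p_j-m$ at every node. A common price shift does not change $h$, so $G(u)=G(p)+mY+m^2/(2\beta)$. Lemma 7 gives

$$TW^*\le TW+m\bar Y+\frac{m^2}{2\beta}-\frac{m^2}\sigma=TW+\frac{(\beta\bar Y+m)^2}{2\beta}-\xi,$$

where $\xi=m^2/\sigma+\beta\bar Y^2/2\le PS+CS$. By Cauchy–Schwarz, $(\beta\bar Y+m)^2\le(2\beta+\sigma)\xi$. Therefore $TW^*\le TW+\kappa\xi/2\le(1+\kappa/2)TW$. ∎

## APPENDIX B
## RADIAL GRIDS

The first lemma is a standard comparative statics property of network flows. We include a proof for completeness.

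**Lemma 10:** On a radial grid, let $y'\ge y$ and $w=p(y)-p(y')$. Then $w\ge0$. If $w\ne0$, its maximum is attained at the node of some generator with $y_i'>y_i$.

*Proof:* Line flows on a tree can be chosen independently. Hence $p\cdot r=h(p)$ means that each line with unequal end prices is saturated toward the higher price. It follows that, if $j$ and $j'$ are adjacent and $w_j<w_{j'}$, the flow from $j'$ to $j$ is at least as large at $y'$ as at $y$.

Suppose the set $\{j:w_j<0\}$ is nonempty. Its net imports and its output both weakly increase, but its consumption strictly decreases. This contradicts energy balance.

If $\max_jw_j>0$, consider the set of nodes attaining the maximum. Its net imports weakly decrease and its consumption strictly increases. Its output must therefore increase. ∎

We next add output on top of an equilibrium, a device familiar from Vetta's analysis of submodular games [16]. Define

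$$J(d)=\mathbb E[B(y+d)-B(y)]-C(d).$$

**Lemma 11:** In any equilibrium on a radial grid, $J(d)\le2(PS+TR)$ for every deterministic $d\ge0$ with $C(d)<\infty$.

*Proof:* By Lemma 10, $p_i(\tau d_i,y_{-i})\ge p_i(y+\tau d)$. Summing the inequalities for the deviations to $\tau d_i$ gives $\tau\varphi(\tau)\le PS$, with $\varphi$ as in Lemma 8. Concavity gives $J(d)\le\varphi(0)$, so we may assume $\varphi(0)>2PS$.

Take $p'$ from Lemma 8 with $\Gamma=PS$, and let $u=2p'-p$. Then $d\cdot\mathbb E\,u=C(d)$. Since $B(y+d)\le u\cdot(y+d)+G(u)$, it follows that $J(d)\le\mathbb E\,L_y(u)$. By (7) and $h(u)\le2h(p')+h(p)$,

$$L_y(u)\le2\|p-p'\|^2+2[h(p')-p'\cdot r]+2h(p).$$

The expectation of the right side is at most $2PS+2TR$. ∎

*Proof of Theorem 3:* Let $d$ maximize $J$ and put $p^+=p(y+d)$. By first-order optimality, $d_i$ maximizes $t\,\mathbb E\,p_i^+-C_i(t)$ over $t$. Applying (10) with $u=p^+$, and then (2), gives

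$$\begin{aligned}TW^*&\le FR+\mathbb E[G(p^+)+p^+\cdot d]-C(d)\\&=FR+CS+TR+J(d)+\mathbb E[(p-p^+)\cdot y].\end{aligned}$$

By Lemma 11, the first four terms on the last line sum to at most $3TW$. Since $d\cdot\mathbb E\,p^+\ge C(d)$,

$$\tfrac12\mathbb E\|p-p^+\|^2\le\mathbb E\,L_y(p^+)=J(d)+C(d)-d\cdot\mathbb E\,p^+\le2(PS+TR).$$

By (9), the remaining term is at most $2\sqrt{2\kappa(PS+TR)\,CS}\le\sqrt{2\kappa}\,TW$. This proves the first bound.

Now let the equilibrium be pure. Let $y^+$ maximize $B-C$ over outputs that are at least $y$, and redefine $p^+=p(y^+)$. Convexity gives $C(y^+)-C(y)\ge C(y^+-y)$, so Lemma 11 yields

$$FR+B(y^+)-C(y^+)\le TW+J(y^+-y)\le3TW.\tag{14}$$

Each $y_i^+$ maximizes $p_i^+t-C_i(t)$ over $t\ge y_i$. If $y_i^+>y_i$, then $p_i^+\ge C_i'(y_i+)$, so $p_i-p_i^+\le m_i$. With $m=\max_im_i$, Lemma 10 now gives $0\le p_j-p_j^+\le m$ at every node.

For $0\le t<y_i$, withholding does not lower the generator's price, so

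$$p_i^+t-C_i(t)\le p_it-C_i(t)\le\Pi_i\le p_i^+y_i-C_i(y_i)+my_i.$$

Consequently $p_i^+t-C_i(t)\le p_i^+y_i^+-C_i(y_i^+)+my_i$ for every $t$. Applying (10) with $u=p^+$, and then (2) and (14), gives $TW^*\le3TW+mY$. Finally, Lemma 7 and (9) give

$$mY\le\sqrt{2\kappa\,PS\cdot CS}\le\sqrt{\kappa/2}\;TW.$$

The statements about $TW^0$ follow from $TW^0\le TW^*$. ∎

## APPENDIX C
## EQUILIBRIA IN THE EXAMPLES

*Proof of Theorem 4:* The price at node 1 is

$$p_1=1+\zeta-\max\{Y/n,\ Y-K\}.$$

It has a kink at $Y=Q$, where it equals 1. Each profit is strictly concave in own output for all rival outputs, so every equilibrium is pure.

Before the expansion, the incumbent's marginal profit at $Q$ is $1-\zeta>0$ on the left and $1-Q<0$ on the right. It therefore produces $Q$, and

$$TW^0=(1+\zeta)Q-\frac{Q^2}{2n}=Q+1.$$

Consider the market after the expansion. If $Y<Q$, the incumbent's marginal profit exceeds $1-\zeta>0$. If $Y>Q$, the incumbent produces more than 1, so its marginal profit is negative. Hence $Y=Q$ in equilibrium. A small generator below capacity would then have right marginal profit $\epsilon-y_i>0$. So all small generators are at capacity, and the incumbent produces 1.

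At this profile every left marginal profit is positive, and the incumbent's right marginal profit is zero. It is therefore an equilibrium. Consumption is unchanged and cost has risen by $(1-\epsilon)(Q-1)$, which gives the stated value of $TW$. ∎

For a line expansion, make one of the other nodes a leaf attached to node 1 and move the small generators there. Let their route capacities sum to $Q-2$ throughout, set $K=Q-2\zeta$, and raise the capacity of the leaf's line from zero to ample. Beforehand, the incumbent can earn at least $K$ by producing $K$, so $TW^0\ge K$. Afterward, the price at both nodes is $1+\zeta-\max\{Y/n,(Y-K)/2\}$. The argument above gives a unique equilibrium, with incumbent output 2 and $TW=3+\epsilon(Q-2)$. For small $\epsilon$ the ratio again has order $\sqrt\kappa$.

*Proof of Theorem 5:* First suppose that line 2–5 is ample and $T\in\{0,4M\}$. Let $y_e$ be the entrant's output, and put $\Delta=\hat y_1-\hat y_3$ and $\zeta=Y/n$. Every feasible profile has $\zeta<1/3$.

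Writing $e_j$ for the unit vectors, the limits on lines 2–3 and 2–1 are

$$|v^\pm\cdot(\hat y-q)|\le\Lambda,\qquad v^\pm=2(e_2+e_5)\pm(e_1-e_3).$$

If these limits are ignored, the ISO sets $q_j=\zeta$ at every node. The constrained expressions then equal

$$f_\pm=2y_e-4\zeta\pm\Delta.$$

Call a profile *uncongested* if $|f_+|,|f_-|\le\Lambda$, and *congested* otherwise. At an uncongested profile, all prices equal $11-\zeta$. The congested profiles form an open set.

*Step 1: Price slopes.* The ISO solution is a projection onto a polyhedron, so it is piecewise linear in $y$. Vary one generator's output by $t>0$ within a linear piece consisting of congested profiles. Some line limit is tight at each point of the piece, and flows are affine on it. Hence one limit, with vector $v$, is tight throughout.

Let $j$ be the generator's node and let $\delta q$ be the change in consumption. Then $v\cdot\delta q=tv_j$. Since $v_j^2\ge1$ and $v\cdot v=10$, (8) gives

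$$t^2\le10\,\delta q\cdot\delta q\le10\,t\,\delta q_j.$$

Thus a generator's price falls with slope between $1/10$ and $1$ on congested profiles. On uncongested profiles it falls with slope $1/n$.

*Step 2: No pure equilibrium is congested.* At a congested equilibrium, small output reductions show that $y_i/10\le p_i$ whenever $y_i>0$. By (2),

$$\tfrac1{10}\sum_iy_i^2\le p\cdot y\le B(y)\le11Y.$$

There are $2M+1$ generators, so Cauchy–Schwarz gives $Y\le110(2M+1)$. Then $|f_\pm|\le2Y+2\le440M+222<\Lambda$, a contradiction.

*Step 3: There are at most two candidates.* On uncongested profiles, an incumbent's marginal profit is at least $1-\zeta-M^2/n>0$. Suppose $\Delta>0$ at an equilibrium. Then some incumbent at node 3 is below capacity, and $-\Lambda\le f_-<f_+\le\Lambda$. A small increase in its output raises $f_-$ and lowers $f_+$. The profile stays uncongested and the incumbent gains, a contradiction. The case $\Delta<0$ is symmetric. Therefore $\Delta=0$, and $f_+=f_-=f$ with $f>-\Lambda$.

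If $f<\Lambda$, all incumbents must be at capacity, so $\zeta\ge1/4>1/M$. Small changes by the entrant keep the profile uncongested. Its marginal profit is positive on free fuel and negative on costly fuel, so $y_e=T$. Call this the *open* profile.

If $f=\Lambda$, then $y_e=\Lambda/2+2\zeta>\Lambda/2$, which requires $T>0$. Any change in one incumbent's output makes the profile congested, because it raises one of $f_\pm$. By Step 1, an incumbent producing $x>10$ has left marginal profit at most $1-\zeta-x/10<0$. One producing $x<10$ has right marginal profit at least $11-\zeta-x>0$. So each incumbent produces 10, and

$$\zeta=\frac{20M+\Lambda/2}{n-2}\le\frac1{8M}.$$

Call this the *locked* profile.

*Step 4: The case $T=0$.* Only the open profile is a candidate, and it has $\zeta=1/4$. Any deviation by one incumbent leaves $|f_\pm|\le M^2+1=\Lambda$, so full output is optimal. The entrant's price is at most $11-1/4$ at any output, which is below its cost. The open profile is therefore the unique pure equilibrium. Since the incumbents' unit costs are at most 10,

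$$TW^0\ge Y-\frac{Y^2}{2n}=1.75M^3.$$

*Step 5: The case $T=4M$.* At the open profile, an incumbent earns at most $M^2+100$. Suppose one at node 1 reduces its output to $x\le2T-3$. Then $f_->2T-2+M^2-x\ge\Lambda$, so the profile is congested. By Step 1, its price at $x=T$ is at least

$$11-\tfrac13+\frac{T-3}{10}\ge10+\frac T{10}.$$

It earns at least $T^2/10+100=1.6M^2+100$. Hence the open profile is not an equilibrium.

The locked profile is feasible because $2\zeta<T$. We check all deviations from it, with $\zeta$ denoting its value at that profile.

- An incumbent producing $x>10$ faces a price of at most $11-\zeta$. Its marginal profit is at most $1-\zeta-x/10<0$.
- An incumbent producing $x<10$ faces a price of at least $11-\zeta$. Its marginal profit is at least $11-\zeta-x>0$.
- Larger entrant outputs are congested, with marginal profit at most $11-y_e/10<0$.
- Smaller entrant outputs are uncongested, with marginal profit at least $1/M-\zeta-y_e/n\ge1/M-2\zeta>0$.

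The locked profile is therefore the unique pure equilibrium. Using $B(y)\le11Y$,

$$TW\le11(20M+4M)+\frac{\Lambda}{2M}\le265M.$$

*Step 6: The transmission expansion.* When line 2–5 has capacity zero, the entrant is a monopolist at node 5. It has a unique optimal output and contributes nonnegative welfare. On the other $n-1$ nodes, let $Y$ denote total incumbent output. Then $v^\pm=2e_2\pm(e_1-e_3)$, $\zeta=Y/(n-1)$ and $f_\pm=-2\zeta\pm\Delta$.

Steps 1–3 apply to the incumbents, and $f=\Lambda$ is impossible. So full output is the only candidate. It is an equilibrium, since every unilateral deviation leaves $|f_\pm|\le M^2+1$. Hence

$$TW^0\ge2M^3-\frac{2M^6}{n-1}\ge1.7M^3.$$

The expanded market is that of Step 5. For both expansions, $TW^0/TW\ge1.7M^2/265\ge\kappa^{2/3}/625$, because $\kappa^{2/3}=4M^2$.

*Step 7: Bounded rationality.* The conditions (1)–(6) and (16)–(20) of [1] are the optimality conditions for maximizing $B(y)-C(y)-\frac\beta2\sum_iy_i^2$. This function is strictly concave, so the equilibrium outputs are unique. The open profile is uncongested for both values of $T$, and by Step 3 it satisfies the first-order conditions with slope $\beta=1/n$. It is thus the bounded rationality equilibrium before and after the fuel expansion. That expansion adds $4M$ units of free output at prices above 10, so it strictly increases welfare. ∎
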